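# Private Signaling in Non-atomic Routing Games on General Networks: Complexity and the Value of Participation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner observes the random state of a network and sends private route recommendations to a fraction $\nu$ of a non-atomic population. We determine the complexity of finding the least expected social cost of an obedient policy. The network has one origin-destination pair and is given by its $m$ links. Latencies are polynomials of fixed degree with non-negative coefficients, and the number of states is part of the input. Under full participation, revealing the state is optimal up to the price of anarchy, which is $4/3$ for affine latencies. We show that approximating the optimal cost within any smaller constant factor greater than one is PSPACE-complete, with numbers written in unary, even on series-parallel networks. A policy that achieves such a factor may need $2^{m^{\Omega(1)}}$ atoms. For every fixed rational $\nu>0$, the problem with numbers and precision written in binary is EXP-complete, and therefore has no polynomial-time algorithm. For affine latencies we also prove a square-root law: the worst-case ratio of the no-information cost to the optimal cost is $1+\sqrt\nu/2+O(\nu)$. For these latencies, the approximation problem passes from polynomial time to PSPACE-completeness at the factor $1+(1/2+o(1))\sqrt\nu$ as $\nu\to0$.

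## I. Introduction

A navigation service usually knows more about incidents than its users do, and it can give different advice to different users. It can use this to reduce congestion, provided that following the advice is in each user's interest. A recommendation policy with this property is called *obedient*. Two basic questions are whether the best obedient policy can be computed, and how much it achieves when few drivers use the service.

Zhu and Savla [1] formulated this problem for non-atomic agents with partial participation. They proved that some optimal policy has finitely many atoms, reduced the design problem to polynomial optimization, and gave an exact semidefinite program for two affine links. Their formulation has variables for every route. They left open how far the number of atoms can be reduced on large networks, and how much is lost by simple policies, such as *diagonal atomic* ones, which use a single flow in each state.

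Subsequent work has clarified the structure of the problem. Koessler, Scarsini and Tomala [2] obtain obedient outcomes as limits of equilibria of finite games, and show that recommendations cannot reduce the cost when there is only one state. Ambrogio, Cianfanelli and Como [3] characterize when the first-best cost is attainable on a class of affine networks. Wang and Anastasopoulos [4] give exact semidefinite programs for up to four routes in a related model with competing planners. Signaling to finitely many agents in congestion games is studied in [5], [6]. The closest published hardness result concerns *public* signals: Bhaskar, Cheng, Ko and Swamy [7] show that full information is a $4/3$-approximation for affine latencies, and that any better constant is NP-hard to achieve.

We show that private signaling lies much higher in the complexity hierarchy. The reason is that a recommended route is itself a long message. A network can force it to spell out the history of an interactive proof. The same network can make obedience cheap only when the recipient cannot predict the next challenge in that proof. A good policy must then act as a prover facing random challenges.

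The idea of using obedience to force randomness conditional on a revealed history appears in Cheval, Horn, Paul and Shirmohammadi [8], who prove that optimal correlated equilibria of multiplayer extensive-form games are PSPACE-hard. Here all agents are identical, the game has a convex potential, and the objective is total latency. We also need the largest possible constant gap. For this we use an interactive proof that stays sound when most challenges are corrupted, together with a product inequality for non-negative functions in the style of Dinur and Steurer [9].

The contributions are threefold. First, we identify the complexity of constant-factor approximation and of high-precision computation, with a sharp approximation threshold under full participation. Second, we answer the two questions of [1] in the worst case over general networks: exponentially many atoms are necessary, and simple policies can lose the whole price of anarchy. Third, for affine latencies, we find the worst-case value of a small participating fraction and the corresponding approximation threshold, including the leading constant.

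Section II gives the model and the algorithmic upper bounds. Section III states the main results, and Section IV describes the construction behind the lower bounds. Section V lists open problems. All proofs are in the Appendix.

**Notations:** We write $[n]=\{1,\dots,n\}$, $\mathbf 1_S$ for the indicator of $S$, and $\langle\cdot,\cdot\rangle$ for the standard inner product. A *bundle* is a set of parallel links. A flow is indexed by routes $i,j$ or by links $e$, as convenient.

## II. Problem Formulation and Preliminaries

A unit demand travels from $o$ to $d$ in a directed network with $m$ links. Routes are simple $o$–$d$ paths. The state $\omega$ takes one of $s$ values and has a commonly known rational prior with full support. Fix an integer $D\ge1$.

**Assumption 1.** Each link latency $\ell_{\omega,e}$ is a polynomial of degree at most $D$ with non-negative rational coefficients.

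### A. Private Signaling Policies

We use the model of [1]. In each state, a policy $\pi$ draws a route flow $x$ of volume $\nu$, and recommends route $i$ to a random volume $x_i$ of agents. The other agents form a deterministic route flow $y$ of volume $1-\nu$. Let $f=x+y$, let $L_i$ be the latency of route $i$, and let $C=\sum_e f_e\ell_{\omega,e}(f_e)$. The pair $(\pi,y)$ is *obedient* if
$$
\mathbb E[x_i(L_i-L_j)]\le0,\qquad y_i\,\mathbb E[L_i-L_j]\le0\qquad\text{for all routes }i,j. \tag{1}
$$
Its social cost is $J=\mathbb E\,C$, and $J^*$ is the least cost of an obedient pair. The minimum is attained by an *atomic* policy, in which $x$ takes finitely many values [1, Theorem 1 and Section IV]. We consider only such policies.

The no-information cost $J^{\rm no}\ge J^*$ is the cost of a Wardrop flow for the expected latencies. For $\nu=1$, let $J^{\rm full}$ be the cost of revealing the state, and let $J^{\rm fb}$ be the first-best cost, obtained by dropping (1). The price of anarchy bound [10], applied in each state as in [7], gives
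$$
J^{\rm fb}\le J^*\le J^{\rm full}\le\rho_D J^{\rm fb},\qquad \rho_D:=\big(1-D(D+1)^{-(D+1)/D}\big)^{-1}. \tag{2}
$$
In particular, $\rho_1=4/3$ and $\rho_4\approx2.15$.

### B. Computational Problems

Fix a rational $\nu\in(0,1]$. Given a game and a rational $T>0$, we wish to distinguish $J^*\le T$ from $J^*>rT$. There are two versions.

- In $\mathrm{GAP}_\nu(r)$, the rational $r>1$ is a constant, and all numerators and denominators are written in unary.
- In $\mathrm{VALUE}_\nu$, the rational $r>1$ is part of the input, and all numbers are written in binary.

### C. Approximately Obedient Policies

The *regret* of a pair $(\pi,y)$ is
$$
R=\sum_i\max_j\mathbb E[x_i(L_i-L_j)]+\max_j\sum_i y_i\,\mathbb E[L_i-L_j].
$$
It is non-negative, and vanishes exactly for obedient pairs. Let $\Gamma\ge1$ bound all latencies and their derivatives on $[0,1]$.

**Proposition 1.** Every pair $(\pi,y)$, obedient or not, satisfies $J^*\le J+\sqrt{m\Gamma R}$.

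The bound does not involve the number of routes. It leads to the following algorithms.

**Proposition 2.** $\mathrm{VALUE}_\nu$ is in EXP, and $\mathrm{GAP}_\nu(r)$ is in PSPACE for every $r>1$.

## III. Complexity of Optimal Private Signaling

### A. Constant-Factor Approximation

Define
$$
\rho_D(\nu):=\frac{(D+1)(1-\nu)+\nu}{(D+1)(1-\nu)+\nu/\rho_D}.
$$
Then $\rho_D(\nu)>1$ for $\nu>0$, and $\rho_D(1)=\rho_D$.

**Theorem 1.** If $1<r<\rho_D(\nu)$, then $\mathrm{GAP}_\nu(r)$ is PSPACE-complete, even on series-parallel networks. If $r>\rho_D$, then $\mathrm{GAP}_1(r)$ is solvable in polynomial time.

### B. The Number of Atoms

**Theorem 2.** Let $1<r<\rho_D(\nu)$. There are a constant $c>0$ and series-parallel games with arbitrarily large $m$ in which every obedient policy with at most $2^{m^c}$ atoms per state costs more than $rJ^*$.

**Remark 1.** Theorem 2 uses no complexity assumption. For $\nu=1$, full information is realized by a diagonal atomic policy. By (2) and Theorem 2, the supremum over all games of the ratio of the best diagonal atomic cost to $J^*$ is exactly $\rho_D$. Allowing polynomially many atoms in $m$ does not improve it.

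### C. High-Precision Computation

**Theorem 3.** For every rational $\nu\in(0,1]$, $\mathrm{VALUE}_\nu$ is EXP-complete, even for affine latencies on series-parallel networks.

**Remark 2.** Since $\mathrm P\ne\mathrm{EXP}$, no algorithm computes $J^*$ in time polynomial in the size of the game and the number of digits requested. In particular, the route-based formulation of [1] has no efficiently constructible and solvable replacement of polynomial size.

### D. Small Participating Fractions

**Theorem 4.** Let $D=1$.

(i) For $\nu\in(0,1)$, every game satisfies $J^{\rm no}\le\bar r(\nu)J^*$, where
$$
\bar r(\nu):=\frac1{(1-\nu)^2}+\frac{\sqrt\nu}{2(1-\nu)}=1+\frac{\sqrt\nu}2+O(\nu)\qquad(\nu\to0).
$$
Hence $\mathrm{GAP}_\nu(r)$ is solvable in polynomial time for $r\ge\bar r(\nu)$.

(ii) For every sufficiently small rational $\nu$, there are games with $J^{\rm no}/J^*\ge1+\sqrt\nu/2-O(\nu)$. Moreover, $\mathrm{GAP}_\nu(r)$ is PSPACE-complete on acyclic networks for $1<r<1+\sqrt\nu/2-\nu^{2/3}$.

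**Remark 3.** A small group of participants can thus reduce the cost by much more than its share of the traffic. In our example, one route visits many links that cause Braess's paradox, and the participants on it congest all of them at once. Part (i) limits this effect: with 1% participation, no policy saves 7% of the no-information cost on any affine network.

## IV. Menu Systems and Gates

### A. Menu Systems

A *menu system* has a finite set $\mathcal T$ of *targets* with weights $w_e>0$, and $K$ *classes*. Class $k$ has a two-terminal series-parallel network $H_k$, each link $\alpha$ of which carries a set $O_\alpha\subseteq\mathcal T$. An *answer* of class $k$ is a path $P$ through $H_k$. Its *menu* is $\mathcal M(P)=\bigcap_{\alpha\in P}O_\alpha$, which must be non-empty. For $\xi\in\mathbb R^{\mathcal T}$, put $\|\xi\|^2=\sum_e w_e\xi_e^2$.

In the routing game, an answer will be part of a recommended route. Its menu will be the set of shortcuts that tempt the recipient, and $\xi$ will be the vector of shortcut latencies.

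The system is *coverable* if there are jointly distributed random answers $P_1,\dots,P_K$ and a random set $S\subseteq\mathcal T$ of weight one such that
$$
\Pr[e\in S\mid P_k]\ge\tfrac12\qquad\text{for all }k\text{ and all }e\in\mathcal M(P_k).
$$
A *rule* $\sigma$ assigns to each answer $P$ a distribution $\sigma_P$ on $\mathcal M(P)$. It *$\delta$-evades* a vector $\xi\ge0$ if
$$
\frac1K\sum_k\ \max_{P\text{ of class }k}\langle\sigma_P,\xi\rangle^2\le\delta^4\|\xi\|^2. \tag{3}
$$

**Proposition 3.** Fix $\delta\in(0,1)$.

(i) A quantified Boolean formula can be mapped in polynomial time to a menu system with weights written in unary. If the formula is true, the system is coverable. If it is false, a single rule $\delta$-evades every $\xi\ge0$.

(ii) There is $c'>0$ such that, for all large $N$, some coverable system of size between $N$ and $N^{O(1)}$ has the following property. For any family of at most $2^{c'N}$ non-negative vectors, a single rule $\delta$-evades them all.

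### B. Gates

The *gate* of a menu system is a subnetwork with a start node $a$ and end nodes $a'$ and $a''$. For each class $k$, an *entry link* followed by $H_k$ leads from $a$ to $a'$. A bundle of *exits* leads from $a$ to $a''$: one exit for each target, and one *free exit*. No other links touch the interior nodes. A *passage* through the gate is an exit, or an answer together with its entry link.

We use acyclic networks that contain link-disjoint gates and at least one gate-free route. There is a *normal state* $\omega_0$, in which the free exits and the links of every $H_k$ have latency zero. Unless stated otherwise, the remaining gate links have the *standard* normal latencies: $\delta Kf$ on an entry link, and $f/(\delta w_e)$ on target $e$.

Each gate also contributes the following *auxiliary states*.

- For each link $\alpha$ of some $H_k$, state $\omega_\alpha$ closes all exits outside $O_\alpha$. It also closes every entry link and every link of $H_1,\dots,H_K$ that lies on no passage through $\alpha$.
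- For each exit $e$, state $\omega_e$ closes all other exits and all entry links.

In an auxiliary state, closed links have latency $B$, and every other link of the network has latency zero. Here $B$ is the least integer exceeding the sum of all normal latencies at flow one. The prior is uniform on all $s$ states, and $\mathbb E_0$ denotes expectation given $\omega_0$.

Let route $i$ pass every gate. Route $j$ is a *rival* of $i$ if, at each gate that $j$ passes, it takes either the passage of $i$ or a target in the menu of the answer taken by $i$. Gate-free routes are always rivals.

**Proposition 4.**

(i) In every obedient pair, $y$ uses only gate-free routes, and $sJ\ge\mathbb E_0C$. Suppose that at one gate route $i$ takes an answer $P$ and route $j$ takes a target in $\mathcal M(P)$, and that they use the same links in all other gates. Then $\mathbb E_0[x_i(L_i-L_j)]\le0$.

(ii) Let $y$ use gate-free routes, and let $x$ be a random flow in state $\omega_0$ whose routes pass every gate. Suppose that $\mathbb E_0[x_i(L_i-L_j)]\le0$ for all rivals $j$ of $i$, and that $y_i\mathbb E_0[L_i-L_j]\le0$ for all gate-free $j$. Then $sJ^*\le\mathbb E_0C$.

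(iii) Consider a gate with standard latencies in state $\omega_0$. Let $x_P$ be the volume taking answer $P$, let $\xi$ be the vector of target latencies, and let $X$ be the gate's contribution to $C$. If $\sigma$ $\delta$-evades $\xi$, then $\sum_Px_P\langle\sigma_P,\xi\rangle\le\delta X/2$.

Parts (i) and (ii) do not require standard latencies. With standard latencies, raising a set of targets of weight one to latency $\tau$ takes volume $\delta\tau$ and contributes $\delta\tau^2$ to $C$.

## V. Conclusion and Future Work

On general networks, the optimal cost of private signaling is provably intractable, and good policies can be exponentially large. Unless $\mathrm P=\mathrm{PSPACE}$, the best efficient approximation guarantees at the two ends of the participation range come from the two simplest policies. These are full information at $\nu=1$ and, for affine latencies and to leading order, no information as $\nu\to0$.

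We have not determined the threshold for intermediate $\nu$. Our constructions use polynomially many states and exponentially many routes, so they do not settle the complexity for a fixed number of states or for parallel networks.

## Appendix

### A. Proof of Proposition 1

Let the agents treat their recommendations as messages and choose again. A row-stochastic matrix $A$ gives the flow $\tilde x_j=\sum_ix_iA_{ij}$. Choose $A$ and a flow $\tilde y$ of volume $1-\nu$ to minimize $\mathbb E\sum_e\int_0^{\tilde f_e}\ell_{\omega,e}$, where $\tilde f=\tilde x+\tilde y$. Write $\ell$ and $\tilde\ell$ for the vectors of link latencies at $f$ and $\tilde f$.

By the first-order conditions, $A_{ij}>0$ only if $j$ minimizes $\mathbb E[x_i\tilde L_j]$, and $\tilde y_j>0$ only if $j$ minimizes $\mathbb E\tilde L_j$. The new pair is therefore obedient, and its cost satisfies $\tilde J\le\mathbb E\langle\tilde\ell,f\rangle$. The definition of regret gives $\mathbb E\langle\ell,\tilde f\rangle\ge J-R$. Hence
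$$
\mathbb E\langle\ell-\tilde\ell,f-\tilde f\rangle\le R.
$$
Latencies are non-decreasing and $\Gamma$-Lipschitz, so $\mathbb E\sum_e(\ell_e-\tilde\ell_e)^2\le\Gamma R$. Since $f_e\le1$,
$$
J^*\le\tilde J\le J+\mathbb E\langle\tilde\ell-\ell,f\rangle\le J+\sqrt{m\Gamma R}.\qquad\blacksquare
$$

### B. Proof of Proposition 2

Put $\epsilon=(r-1)T/10$ and $F=J+(m\Gamma/\epsilon)R$. By Proposition 1, every pair has $F\ge J^*-\epsilon$. An optimal pair has $F=J^*$.

Every route flow is a convex combination of route flows that have the same link flows and use at most $m$ routes. Split the atoms of an optimal policy in this way, and replace $y$ by one such flow. Neither $J$ nor $R$ changes. Now round the route volumes to multiples of $\nu/Q$ and $(1-\nu)/Q$, preserving totals and adding no routes. Each flow moves by at most $m/Q$ in the $1$-norm, so $F$ changes by at most $\epsilon$ for some $Q=\mathrm{poly}(m,\Gamma,1/\epsilon)$.

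It therefore suffices to minimize $F$ over a grid of $2^{\mathrm{poly}(m,\log Q)}$ flows. For each grid flow $y$, this is a linear program of exponential size in the probabilities of the atoms. This proves membership in EXP.

For $\mathrm{GAP}_\nu(r)$, the quantities $\Gamma$, $1/\epsilon$ and $Q$ are polynomially bounded. For fixed $y$, $F$ is convex on a product of $s$ simplices of exponential dimension. Choosing the maximizing routes in $R$ gives a subgradient with polynomially bounded entries. Multiplicative weights [11] therefore reaches a point within $\epsilon$ of the minimum in polynomially many iterations.

The subgradient entries have a common denominator of polynomial length. With the linear update rule, the unnormalized weights thus keep polynomial length and a common denominator. An iteration consists of arithmetic on such numbers, and of sums and maxima over exponentially many of them. The whole computation, including the minimum over $y$, is a polynomial-space uniform circuit of polynomial depth. Such circuits can be evaluated in polynomial space [12]. This way of obtaining a PSPACE bound from a parallel optimization algorithm is also used in [13]. $\blacksquare$

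### C. Proof of Theorems 1 and 2

For $\nu=1$ and $r>\rho_D$, it suffices by (2) to approximate $J^{\rm fb}$, which is a convex program. Membership in PSPACE is Proposition 2.

For the lower bounds, take a gate starting at $o$, with rational $\delta\le\min\{\nu/4,1/(2D+2)\}$. Add three links with the following normal latencies:
$$
o\to d:\ D+1,\qquad a'\to d:\ 1,\qquad a''\to d:\ (f/\nu)^D.
$$
The network is series-parallel, and $y$ uses the link $o\to d$. Let $\nu u$, $\nu p$ and $\nu h$ be the participants' volumes on these three links, so $u+p+h=1$. With $c_\nu=(D+1)(1-\nu)$, the normal-state cost is
$$
C=c_\nu+\nu\big[(D+1)u+p+h^{D+1}\big]+X.
$$

*Coverable systems.* Set $u=0$ and $h=(D+1)^{-1/D}\ge1/2$. The bracket then equals $1/\rho_D$. Draw $(S,P_1,\dots,P_K)$, and send volume $\nu p/K$ along each $P_k$. Raise $S$ to latency $\tau=2-1/(D+1)$, which takes volume at most $2\delta\le\nu h$. Send the remaining participants through the free exit.

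An agent on an answer has latency at most $1+\delta$. Given her recommendation, a route through a target in her menu has expected latency at least
$$
\frac1{D+1}+\frac\tau2=1+\frac1{2D+2}.
$$
Every recommended route has latency at most $2\le D+1$, so the link $o\to d$ is no better. Since $X\le5\delta$, Proposition 4(ii) gives
$$
sJ^*\le c_\nu+\nu/\rho_D+5\delta. \tag{4}
$$

*Evaded policies.* Consider an obedient pair for which one rule $\delta$-evades every value of $\xi$ in the normal state. Parts (i) and (iii) of Proposition 4 give
$$
\nu\,\mathbb E_0p^2\le\nu\,\mathbb E_0[p(1-h^D)]\le\mathbb E_0\sum_Px_P\langle\sigma_P,\xi\rangle\le\tfrac\delta2\,\mathbb E_0X.
$$
Since $h^{D+1}\ge1-(D+1)(u+p)$, the bracket is at least $1-Dp$. Therefore
$$
sJ\ge c_\nu+\nu+\nu\,\mathbb E_0\big[2p^2/\delta-Dp\big]\ge c_\nu+\nu-D^2\delta/8. \tag{5}
$$

Choose $\delta$ so that the ratio of the bounds in (5) and (4) exceeds $r$. Proposition 3(i) then gives a reduction from quantified Boolean formulas in which all numerators and denominators are polynomially bounded. This proves Theorem 1.

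For Theorem 2, use Proposition 3(ii). Then (4) holds, and (5) holds for every obedient policy with at most $2^{c'N}$ atoms in the normal state. Finally, $m\le N^{O(1)}$. $\blacksquare$

### D. Proof of Theorem 3

Membership is Proposition 2. For hardness, start with the formula on $n$ variables and the list of pairs from Lemma 2 in Appendix H. Add the trivial clause $z_j\vee\neg z_j$ for every $j$.

The targets are the triples $(j,b,c)\in[n]\times\{0,1\}^2$, each of weight one. There are two kinds of classes, and each class has a number $\tau_k$.

- A clause gives a class with $\tau_k=1$. Its network is a bundle with one link for each $(j,b,c)$ such that $z_j=b$ satisfies the clause. The menu of this link is $\{(j,b,c)\}$.
- A pair $(j,I)$ gives a class with $\tau_k=1/2$. Its network is a series of two-link bundles that select bits $b_i$, $i\in I$, and a bit $c$. The menu is
$$
\{(i,b_i,0),(i,b_i,1):i\in I\}\cup\{(j,0,c),(j,1,c)\}.
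$$
To obtain it, each link excludes the targets of variables outside $I\cup\{j\}$, and those of its own variable that disagree with its bit.

Use the network of Appendix C with $D=1$, changing the normal latencies as follows. The link $a'\to d$ has latency zero. Entry link $k$ has latency $\tau_k/2+a_kf/\nu$, where $a_k=K(1-\tau_k/2)$. Each target has latency $f/(16\eta\nu)$, for a small $\eta$ chosen below.

Write the target latencies as $\xi_e/4$ and the entry volumes as $\nu p_k$. Put $\bar p=1/(2K)$. Completing squares and using $u+h+\sum_kp_k=1$ gives $C=C_1+\nu Z$, where
$$
C_1=2(1-\nu)+\nu\Big(\tfrac34-\bar p^2\sum_ka_k\Big)>0,\qquad
Z=(h-\tfrac12)^2+\sum_ka_k(p_k-\bar p)^2+u+\eta\|\xi\|^2.
$$

*Yes-instances.* Draw $z$ as in Lemma 2, and independent uniform bits $c_j$. Put $S=\{(j,z_j,c_j):j\in[n]\}$. Take $h=1/2$, $p_k=\bar p$ and $\xi=\mathbf 1_S$, which is feasible if $8\eta n\le1$. A clause class selects a target in $S$. The class of $(j,I)$ selects $b_i=z_i$ and $c=c_j$.

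Given the answer, each target in its menu lies in $S$ with probability $\tau_k$. The route through that target thus has expected latency $1/2+\tau_k/4$, which equals the latency of the recommended route. All recommended latencies are below $2$. By Proposition 4(ii), $sJ^*\le C_1+\nu\eta n$.

*No-instances.* Suppose an obedient pair has $\mathbb E_0Z\le\eta(n+\sqrt\eta)$. Let $O^*$ hide factors polynomial in $n$ and $K$. In $L^2$, both $h-1/2$ and $p_k-\bar p$ are $O^*(\eta^{1/2})$, and $\|\xi\|$ is $O^*(1)$.

Given $x$, draw an answer $P_k$ of each class with probability proportional to its volume, arbitrarily if $p_k=0$. For any selection $e(P)\in\mathcal M(P)$, Proposition 4(i) gives
$$
\mathbb E_0\Big[p_k\big(h+\xi_{e(P_k)}/4-\tau_k/2-a_kp_k\big)\Big]\ge0.
$$
Replacing $p_k$ by $\bar p$ and $h$ by $1/2$, and bounding the error by Cauchy–Schwarz, yields
$$
\mathbb E_0\,\xi_{e(P_k)}\ge\tau_k-O^*(\eta^{1/2}). \tag{6}
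$$
Let $S=\{(j,z_j,c_j):j\in[n]\}$ consist of the targets selected by the $n$ trivial clauses. Expanding the square and using (6) for these classes gives $\mathbb E_0\|\xi-\mathbf 1_S\|^2=O^*(\eta^{1/2})$. Thus, for every class and every selection,
$$
\Pr[e(P_k)\in S]\ge\tau_k-O^*(\eta^{1/4}). \tag{7}
$$

By (7), $z$ violates the formula with probability $O^*(\eta^{1/4})$. For a pair $(j,I)$, add (7) for the selections $(i,b_i,0)$ and $(i,b_i,1)$. This shows that $b_i\ne z_i$ with probability $O^*(\eta^{1/4})$. Next, for $U\subseteq I$ and $\beta\in\{0,1\}$, select $(j,\beta+\sum_{i\in U}b_i,c)$, with addition modulo two. It follows that $z_j+\sum_{i\in U}z_i$ takes each value with probability at least $1/2-O^*(\eta^{1/4})$.

For $\eta=4^{-\mathrm{poly}(n,K)}$ small enough, this contradicts Lemma 2. Hence $sJ^*>C_1+\nu\eta n+\nu\eta^{3/2}$ on no-instances. The two bounds define $T$ and $r$ of polynomial binary length. $\blacksquare$

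### E. Proof of Theorem 4

**Part (i).** Take an obedient pair, and put $\lambda=\min_j\mathbb EL_j$. The non-participants pay $(1-\nu)\lambda\le J$ in total. Summing (1) over $i$ shows that the participants pay at most $\nu\lambda$, and hence at most $\nu J$.

Let $z$ be a no-information equilibrium flow of volume one. Let $U$ be any set of links containing those used by $y$ or $z$. Define
$$
[p,q]=\mathbb E\sum_{e\in U}\ell'_{\omega,e}\,p_eq_e,\qquad|p|^2=[p,p],
$$
where $\ell'_{\omega,e}$ is the slope of the latency. Then $|y|^2\le(1-\nu)\lambda$ and $|x|^2\le\nu J$.

Put $\Delta=J^{\rm no}-\lambda$ and $v=z-f$. Every route has expected latency at least $J^{\rm no}$ under $z$, and at least $\lambda$ under $f$. Weighting the first fact by $y$ and the second by $z$ gives
$$
(1-\nu)\Delta\le[v,y],\qquad[v,z]\le\Delta.
$$
Since $z-y=v+x$, subtraction gives $|v+x/2|^2\le\nu\Delta+|x|^2/4$. Also, $[v,y]\le[v+x/2,y]$. If $\Delta>0$, Cauchy–Schwarz therefore gives
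$$
(1-\nu)\Delta^2\le\lambda\big(\nu\Delta+|x|^2/4\big).
$$
In all cases, $\Delta\le\frac{\nu\lambda}{1-\nu}+\frac{|x|}2\sqrt{\frac\lambda{1-\nu}}$. Using $\lambda\le J/(1-\nu)$, we obtain
$$
J^{\rm no}\le\frac J{(1-\nu)^2}+\frac{|x|\sqrt J}{2(1-\nu)}. \tag{8}
$$
The bound follows from $|x|^2\le\nu J$. To solve $\mathrm{GAP}_\nu(r)$, compute $J^{\rm no}$ by convex quadratic programming and test whether $J^{\rm no}\le rT$.

**Part (ii).** Put
$$
n=\lfloor\nu^{-1/2}\rfloor-1,\qquad t=(n-2)\nu/2,\qquad\delta=\nu^2/2.
$$
Then $n(n+1)\nu\le1-\nu$ and $t=\sqrt\nu/2-O(\nu)$.

A *ladder* has nodes $u_0=o,u_1,\dots,u_{n-1}$ and $v_1,\dots,v_{n-1},v_n=d$, and the following links.

| Link | Range | Normal latency |
|---|---|---|
| rail $u_{j-1}\to u_j$ | $1\le j<n$ | $n^2f/(n-j)$ |
| rail $v_j\to v_{j+1}$ | $1\le j<n$ | $n^2f/j$ |
| diagonal $u_{j-1}\to v_j$ | $1\le j\le n$ | $1+2t$ |
| rung $u_j\to v_j$ | $1\le j<n$ | $nf$ |

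Take $n$ ladders in parallel. Give rung $j$ of ladder $c$ the number $g=(j-1)n+c$, and put $G=n(n-1)$. Add $G+1$ copies of the gate, with start nodes $a_1=o,a_2,\dots,a_{G+1}$. For $g\le G$, the answers of gate $g$ end at the tail of rung $g$, and its exits end at $a_{g+1}$. A *connector* of latency zero joins the head of rung $g$ to $a_{g+1}$. Both ends of the last gate are $d$.

The network is acyclic, and its gate-free routes are the ladder routes. Each has one diagonal and $n-1$ rails, or one rung and $n$ rails. If every diagonal route carries volume $p$ and every rung route carries volume $q$, each rail has latency $n^2(p+q)$. The choice $q=t/n$ and $n^2p=1-(n-1)t$ has total volume one and equalizes all ladder routes. Thus
$$
sJ^{\rm no}=n+(n+1)t.
$$

*Coverable systems.* Spread $y$ evenly over the diagonal routes, so every rail has latency $1-\nu$. Draw $(S,P_1,\dots,P_K)$ once. Divide a volume $\nu(1-1/n)$ equally among the classes. Class $k$ takes $P_k$, the rung and the connector for every $g\le G$, and then the last free exit. Each rung now has latency $(n-1)\nu=2t+\nu$. All ladder routes therefore have the same latency, which is at most $n+2t$.

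The remaining participants use only exits. For each $g\le G$, a separate group raises $S$ in gate $g$ to latency $2n\nu$ and takes free exits elsewhere. These groups need volume $2n\nu\delta G\le\nu/n$. The rest take only free exits. All these routes have latency at most $2n\nu\le1-\nu$, and their only other rivals are ladder routes, which are no better.

The route of class $k$ visits every $a_g$ and every ladder node. Label each of its nodes by the latency accumulated along it. The label increases by the same amount, at most $n\nu$, from $a_g$ to $a_{g+1}$. A target in the menu has conditional expected latency at least $n\nu$. Along a rail or a diagonal, the label increases by at most $(n+1)n\nu\le1-\nu$, which is at most the latency of that link. So no link available to a rival has expected latency below its increase in label, and no rival is better.

Proposition 4(ii) now gives $sJ^*\le n+2t$. In particular,
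$$
\frac{J^{\rm no}}{J^*}\ge\frac{n+(n+1)t}{n+2t}=1+\frac{\sqrt\nu}2-O(\nu). \tag{9}
$$

*Systems in which one rule evades every vector.* Take an optimal pair, and let $U$ be the set of ladder links. We bound $|x|^2$. Only the normal state contributes to it.

Write the participants' flow on rung $g$ as $x'_g+x''_g$, where $x'_g$ is the volume that arrives from gate $g$ and leaves by the connector. Those agents could replace their answer, rung and connector by a target in their menu. Parts (i) and (iii) of Proposition 4 give $n\,\mathbb E_0(x'_g)^2\le\delta\,\mathbb E_0X_g/2$, where $X_g$ is the cost in gate $g$. Since $\sum_g\mathbb E_0X_g\le sJ^{\rm no}\le2n$,
$$
2n\sum_g\mathbb E_0(x'_g)^2\le2\delta n\le\nu.
$$

The index $j$ of the ladder nodes never decreases along a route, and every rail or diagonal increases it by one. A route thus has at most $n$ such links. A rung counted in $x''_g$ is preceded or followed by one of them. Hence $\sum_gx''_g\le2n\nu$, and
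$$
2n\sum_g(x''_g)^2\le4n^2\nu^2\le4\nu.
$$
For the same reason, the $n$ copies of any one rail together carry at most $\nu$ participants. The rails therefore contribute at most $2n^2\nu^2(1+\ln n)$ to $s|x|^2$. Altogether,
$$
s|x|^2\le\nu(7+2\ln n).
$$

By part (i), $sJ^*\ge n/2$ for small $\nu$. Now (8) gives
$$
J^{\rm no}/J^*\le1+O\big(\nu^{3/4}\sqrt{\ln(1/\nu)}\big).
$$
Comparing this with (9), Proposition 3(i) gives PSPACE-hardness in the stated range. Membership is Proposition 2. $\blacksquare$

### F. Proof of Proposition 3

Let $1/\gamma$ and $n$ be large integers that depend only on $\delta$. They are chosen in Step 4.

A *transcript* is a sequence $(b_1,c_1,\dots,b_N,c_N)$ of messages $b_t\in\mathbb F^l$ and challenges $c_t\in\mathbb F$. Here $\mathbb F$ is the field whose order is the least power of two that is at least $2N(l+1)/\gamma^2$. The *history* at round $t$ is $h_t=(b_1,c_1,\dots,b_t)$.

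A *forecast* $\Lambda$ assigns to each history a set of at most $\gamma|\mathbb F|$ challenges. It *predicts* a transcript if $c_t\in\Lambda(h_t)$ in all but at most $\gamma N$ rounds.

For part (i), the *valid* transcripts are given by Lemma 1 in Appendix H. For part (ii), take $l=1$ and declare all transcripts valid.

**Step 1: Tests.** Let $\hat h_t$ be the polynomial with coefficient list $h_t$. The polynomials of two different histories at round $t$ agree on at most a fraction $\gamma^2/2$ of $\mathbb F$. The *main positions* are the pairs $(t,a)\in[N]\times\mathbb F$. A transcript gives position $(t,a)$ the label $(c_t,\hat h_t(a))$.

We use the assignment tester of [14, Section 9]; see also [15]. For an absolute constant $\kappa>0$, it converts a satisfiable Boolean circuit, in polynomial time, into a list of two-variable constraints. The variables are the input bits and auxiliary variables over a fixed alphabet. Every satisfying input extends to an assignment that satisfies all constraints. Every extension of an input at relative distance $\epsilon$ from the satisfying inputs violates at least a fraction $\kappa\epsilon$ of them.

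Write each main label in the Hadamard code, so that different labels differ in half their bits. Apply the tester to a circuit that recognizes the encodings of valid transcripts. Treat the auxiliary variables as further positions, and treat reading an input bit as reading the label that contains it. Then:

- (T1) The main labels of a valid transcript extend to a labeling that satisfies all constraints.
- (T2) A labeling that violates a fraction $\epsilon$ of the constraints differs from some valid transcript on at most a fraction $2\epsilon/\kappa$ of the main positions.

A *test* $u$ consists of two independent halves, each with a uniform constraint and an independent uniform main position. It thus lists six positions $v_1,\dots,v_6$. A *reply* to it is a list of labels $\beta_1,\dots,\beta_6$ that satisfies both constraints.

Let $\mu$ be the law of $v_i$ for uniform $i\in[6]$, and discard positions of probability zero. On main positions, $\mu$ is at least one third of the uniform law. For a function $\xi$ of position-label pairs, define
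$$
\|\xi\|^2=\sum_v\mu(v)\sum_\beta\xi(v,\beta)^2,\qquad
(\mathsf P\xi)(u)=\max_{\text{replies}}\ \frac16\sum_{i=1}^6\xi(v_i,\beta_i).
$$

**Step 2: Guesses.** A *guess* is a uniform pair $(t,\theta)\in[N]\times(\mathbb F\setminus\{0\})$. A *reply* to it specifies, for each $a\in\mathbb F$, a two-element set $R_a$ of the form $\{c,c+\theta\}$ and a symbol $\varphi_a\in\mathbb F$.

Fix a forecast $\Lambda$ and a reply. Among histories $h$ at round $t$ with $\hat h(a)=\varphi_a$, let $h^a$ be one whose polynomial agrees most often with $\varphi$. Choose $\hat c_a\in R_a$, outside $\Lambda(h^a)$ if possible. Break all ties in a fixed way. Define
$$
(\mathsf Q\xi)(t,\theta)=\max_{\text{replies}}\ \frac1{|\mathbb F|}\sum_a\xi\big((t,a),(\hat c_a,\varphi_a)\big).
$$
Functions of tests or guesses carry the $L^2$ norm of the uniform law. Jensen's inequality gives
$$
\|\mathsf P\xi-\mathsf P\xi'\|\le\|\xi-\xi'\|,\qquad
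\|\mathsf Q\xi-\mathsf Q\xi'\|^2\le\mathbb E_{t,a}\max_\beta\big((\xi-\xi')((t,a),\beta)\big)^2\le3\|\xi-\xi'\|^2. \tag{10}
$$

For a labeling $z$, let $\mathbf 1_z$ be the indicator of its graph. We claim that if the main labels of $z$ come from a transcript predicted by $\Lambda$, then
$$
\|\mathsf Q\mathbf 1_z\|^2\le3\gamma. \tag{11}
$$
All but a fraction $2\gamma$ of guesses have $c_t\in\Lambda(h_t)$ and $c_t+\theta\notin\Lambda(h_t)$. Fix such a guess and any reply. A point $a$ contributes only if $\varphi_a=\hat h_t(a)$ and $\hat c_a=c_t$. In that case $R_a=\{c_t,c_t+\theta\}$, so $h^a\ne h_t$.

If $\varphi$ agrees with $\hat h_t$ on less than a fraction $\gamma$ of $\mathbb F$, at most that fraction contributes. Otherwise, at every contributing point, $\hat h^a$ also has agreement at least $\gamma$ with $\varphi$. Fewer than $2/\gamma$ histories have such agreement, by inclusion-exclusion, since
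$$
\frac2\gamma\cdot\gamma-\binom{2/\gamma}2\frac{\gamma^2}2>1.
$$
Each of them other than $h_t$ agrees with $\hat h_t$ on at most a fraction $\gamma^2/2$ of the points. As $\hat h^a(a)=\hat h_t(a)$ at a contributing point, again at most a fraction $\gamma$ contributes. Thus $\|\mathsf Q\mathbf 1_z\|^2\le2\gamma+\gamma^2$, proving (11).

**Step 3: An inequality for one coordinate.** We associate with every $\xi\ge0$ a valid transcript $\mathrm{tr}(\xi)$ that does not depend on $\Lambda$. We show that, whenever $\Lambda$ predicts it,
$$
\|\mathsf Q\xi\|^2\le6\gamma\|\xi\|^2+C_0\big(\|\xi\|^2-\|\mathsf P\xi\|^2\big), \tag{12}
$$
where $C_0$ is an absolute constant.

Put $\mathcal D=\|\xi\|^2-\|\mathsf P\xi\|^2$. Let $z(v)$ be a label that maximizes $\xi(v,\cdot)$, let $g(v)$ be the maximum, and let $\bar g=\mathbb E_\mu g\le\|\xi\|$. Write $\xi=g\mathbf 1_z+\xi^\circ$. Since $0\le(\mathsf P\xi)(u)\le\frac16\sum_ig(v_i)$,
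$$
V:=\mathbb E_{u,i}\big(g(v_i)-(\mathsf P\xi)(u)\big)^2\le\mathbb E_\mu g^2-\|\mathsf P\xi\|^2=\mathcal D-\|\xi^\circ\|^2.
$$
Random positions $v'$ and $v''$ from the two halves of $u$ are independent with law $\mu$. Comparing both values of $g$ with $(\mathsf P\xi)(u)$ gives
$$
2\,\mathrm{Var}_\mu g=\mathbb E\big(g(v')-g(v'')\big)^2\le4V.
$$
Consequently,
$$
\|\xi-\bar g\mathbf 1_z\|^2\le2\mathcal D,\qquad\|\mathsf P\xi-\bar g\|\le(1+\sqrt2)\sqrt{\mathcal D}.
$$
With (10), this gives $\bar g\,\|1-\mathsf P\mathbf 1_z\|\le4\sqrt{\mathcal D}$.

Let $z$ violate a fraction $\epsilon$ of the constraints. On a test containing a violated constraint, $\mathsf P\mathbf 1_z\le5/6$. Hence $\bar g\sqrt\epsilon\le24\sqrt{\mathcal D}$. Let $\mathrm{tr}(\xi)$ be a transcript supplied by (T2). If $\Lambda$ predicts it, then (10) and (11) give
$$
\|\mathsf Q\xi\|\le\sqrt{6\mathcal D}+\bar g\sqrt{2\epsilon/\kappa}+\bar g\sqrt{3\gamma}
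\le\big(\sqrt6+24\sqrt{2/\kappa}\big)\sqrt{\mathcal D}+\sqrt{3\gamma}\,\|\xi\|.
$$
Squaring proves (12).

**Step 4: The menu system.** A target is an $n$-tuple of position-label pairs. Its weight is the product of the $\mu$-probabilities of its positions. A class consists of a coordinate $j\in[n]$, a guess $(t,\theta)$ in that coordinate, and a test in each other coordinate.

The network of a class has one parallel branch for each tuple of replies to its tests. Each branch is a series of bundles indexed by $a\in\mathbb F$. Bundle $a$ has one link for each value of $(R_a,\varphi_a)$. An answer is thus a reply in every coordinate.

The set $O_\alpha$ of such a link consists of the targets that satisfy two conditions:

- In each coordinate other than $j$, the target has one of the six pairs $(v_i,\beta_i)$ of the corresponding reply.
- In coordinate $j$, it either has a position $(t,a')$ with $a'\ne a$, or has position $(t,a)$ and a label in $R_a\times\{\varphi_a\}$.

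In coordinate $j$, the menu therefore allows exactly the pairs $((t,a),(c,\varphi_a))$ with $a\in\mathbb F$ and $c\in R_a$. Since $n$ is constant, the system has polynomial size, and its weights have polynomially bounded denominators.

Let $\sigma$ choose the coordinates of a target independently. In a test coordinate it takes $(v_i,\beta_i)$ for uniform $i$. In coordinate $j$ it takes $((t,a),(\hat c_a,\varphi_a))$ for uniform $a$.

Let $\mathsf P_j$ and $\mathsf Q_j$ act on coordinate $j$ with all other coordinates fixed, and use product weights in the norms. Given $\xi\ge0$ on the targets, put $\xi_0=\xi$ and $\xi_j=\mathsf P_j\xi_{j-1}$. For a class $k$ with its guess in coordinate $j$,
$$
\max_P\langle\sigma_P,\xi\rangle\le(\mathsf P_n\cdots\mathsf P_{j+1}\mathsf Q_j\xi_{j-1})(k),
$$
because moving a maximum inside an average can only increase the value. Each $\mathsf P_i$ is a contraction. The left side of (3) is therefore at most $\frac1n\sum_j\|\mathsf Q_j\xi_{j-1}\|^2$.

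Let $\mathcal Z(\xi)$ be the set of transcripts $\mathrm{tr}(\zeta)$, where $j\in[n]$ and $\zeta$ is obtained from $\xi_{j-1}$ by fixing all coordinates other than $j$. This set has polynomial size and does not depend on $\Lambda$. If $\Lambda$ predicts all its members, we may sum (12) over the fixed coordinates. The last terms then telescope:
$$
\frac1n\sum_j\|\mathsf Q_j\xi_{j-1}\|^2\le6\gamma\|\xi\|^2+\frac{C_0}n\sum_j\big(\|\xi_{j-1}\|^2-\|\xi_j\|^2\big)\le\Big(6\gamma+\frac{C_0}n\Big)\|\xi\|^2.
$$
Choose $\gamma$ and $n$ with $6\gamma+C_0/n\le\delta^4$. Then $\sigma$ $\delta$-evades $\xi$ whenever $\Lambda$ predicts every member of $\mathcal Z(\xi)$.

**Step 5: Conclusion.** Suppose the messages can be chosen as functions of earlier challenges so that the transcript is always valid. This holds for true formulas and in part (ii). Generate $n$ independent transcripts in this way, using uniform challenges, and extend them by (T1). Let $S$ be the product of the graphs of the $n$ labelings. It has weight one.

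Reply to each test with the true labels. Reply to a guess with $R_a=\{c_t,c_t+\theta\}$ and $\varphi_a=\hat h_t(a)$. An answer depends only on the other transcripts, on $h_t$, and on the unordered pair $\{c_t,c_t+\theta\}$. These pairs partition $\mathbb F$, which has characteristic two. Given the answer, $c_t$ is therefore uniform on its pair, and each target in the menu lies in $S$ with probability $1/2$. The system is coverable.

For a false formula, Lemma 1 supplies a forecast that predicts every valid transcript. This proves (i).

For (ii), take a family of at most $2^{\gamma N/2}$ vectors. For large $N$, the union $\mathcal Z$ of their sets $\mathcal Z(\xi)$ has at most $2^{\gamma N}$ members. Following the halving algorithm [16], let $\Lambda(h)$ consist of a most frequent next challenge among the members of $\mathcal Z$ that begin with $h$. Along any member, each wrong forecast at least halves the number of members consistent with it so far. Thus $\Lambda$ predicts all of $\mathcal Z$. $\blacksquare$

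### G. Proof of Proposition 4

In a series-parallel network, a path that avoids $\alpha$ takes another branch of some parallel composition containing $\alpha$. It therefore contains a link that shares no path with $\alpha$. So the open passages in $\omega_\alpha$ are exactly the answers containing $\alpha$ and the targets in $O_\alpha$. In $\omega_e$, only $e$ is open.

(i) Every passage is closed in some state. A route through a gate thus has expected latency at least $B/s$, while a gate-free route has less. This proves the claim about $y$. The bound $sJ\ge\mathbb E_0C$ holds because costs are non-negative.

In auxiliary states of other gates, $L_i=L_j$. In an auxiliary state of the gate in question, either $P$ is open and $L_i=L_j=0$, or $L_i\ge B\ge L_j$. The auxiliary states thus contribute a non-negative amount to $\mathbb E[x_i(L_i-L_j)]$. The last claim follows from (1).

(ii) Extend the policy as follows. In each auxiliary state, recommend every route $i$ of latency zero to a volume $\mathbb E_0x_i$. Send the remaining participants along a gate-free route. These states have cost zero, and they contribute non-positive terms to the participants' constraints. This settles the constraints for rivals and for gate-free recommendations.

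If $j$ is not a rival of $i$, some auxiliary state has $L_i=0$ and $L_j\ge B$. That state contributes at most $-B\,\mathbb E_0x_i/s$, while the normal state contributes at most $B\,\mathbb E_0x_i/s$. The constraints on $y$ follow from the hypothesis and the comparison in (i). The pair is obedient and has cost $\mathbb E_0C/s$.

(iii) Let $p_k$ be the volume on entry link $k$, and put $A^2=K\sum_kp_k^2$. Then $X=\delta(A^2+\|\xi\|^2)$. By Cauchy–Schwarz and (3),
$$
\sum_Px_P\langle\sigma_P,\xi\rangle\le\sum_kp_k\max_{P\text{ of class }k}\langle\sigma_P,\xi\rangle\le\delta^2A\|\xi\|\le\delta X/2.\qquad\blacksquare
$$

### H. Technical Results

The first lemma uses the definitions at the start of Appendix F.

**Lemma 1.** Fix $\gamma\in(0,1)$. From a quantified Boolean formula one can construct, in polynomial time, polynomially bounded $N$ and $l$ and a circuit that recognizes a non-empty set of valid transcripts. If the formula is true, each message can be chosen as a function of the earlier challenges so that the transcript is always valid. If it is false, a single forecast predicts every valid transcript.

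*Proof.* The arithmetization of [17], [18] gives multivariate polynomials $F_0,\dots,F_q$ over $\mathbb F_2$, where $q\ge1$ and a bound $\Delta$ on their total degrees are polynomial. The polynomial $F_0$ is the constant truth value of the formula. Over any finite extension field, $F_q$ is efficiently computable. Also, $F_j(z)$ is efficiently computable from $z$ and the values of $F_{j+1}$ at two points determined by $z$.

A *claim at level $j$* asserts the value of $F_j$ at a point. Initially there is one claim, $F_0(0)=1$. Claims are never discarded.

In each round, do the following simultaneously for every level $j<q$ that has claims. There are at most $N$ of them, and they depend on the values of $F_{j+1}$ at no more than $2N$ points. Let $\psi_j$ be the curve of degree less than $2N$ that interpolates these points at fixed parameters. The message contains a univariate polynomial $g_j$ of degree at most $2N\Delta$, alleged to equal $F_{j+1}\circ\psi_j$. We check that the alleged values imply all claims at level $j$. The challenge $c_t$ then adds the claim
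$$
F_{j+1}(\psi_j(c_t))=g_j(c_t).
$$

A transcript is valid if all checks pass and all claims at level $q$ are true. To make the valid set non-empty, we also declare the all-zero transcript valid. Take $N=\lceil q/\gamma\rceil$ and $l=q(2N\Delta+1)$. For a true formula, honest messages always give a valid transcript.

Suppose the formula is false. Given a history, let $j$ be the highest level with a false claim. If $j<q$ and $g_j\ne F_{j+1}\circ\psi_j$, let the forecast consist of $0$ and the points where these two polynomials agree. Otherwise let it be $\{0\}$. Its size is at most $2N\Delta+1\le\gamma|\mathbb F|$.

The all-zero transcript is predicted. In any other valid transcript, the first case applies in every round, since a correct $g_j$ cannot imply a false claim. A challenge outside the forecast then raises the highest false level. That level never decreases, so this happens at most $q\le\gamma N$ times. $\blacksquare$

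This argument is related to round-by-round soundness [19]. Keeping all old claims ensures that a corrupted challenge cannot undo earlier progress.

**Lemma 2.** For every language in EXP, an input can be mapped in polynomial time to a formula in conjunctive normal form on bits $z_1,\dots,z_n$, and a list of pairs $(j,I)$ with $I\subseteq[n]\setminus\{j\}$, such that the following hold.

- For a yes-instance, some distribution on satisfying assignments makes $z_j$ uniform given $z_I$ for every listed pair.
- For a no-instance, put $\epsilon=2^{-2n-6}$. No distribution both violates the formula with probability at most $\epsilon$ and satisfies $\big|\mathbb E(-1)^{z_j+\sum_{i\in U}z_i}\big|\le\epsilon$ for all listed $(j,I)$ and all $U\subseteq I$.

*Proof.* By [20], every language in EXP has a one-round proof system with a polynomial-time verifier and polynomially many provers, with the following guarantees. Honest provers make the verifier accept a yes-instance with probability at least $2/3$. No no-signaling strategy makes it accept a no-instance with probability above $1/3$. A strategy is no-signaling if the joint law of the responses of any set of provers depends only on the queries to that set.

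The *primary bits* are the verifier's coins $\varrho$, a tuple $q$ of queries, a tuple $a$ of responses, and two bits $z_\circ,z_*$. The formula requires that $z_\circ=1$ exactly when $q$ is the tuple generated from $\varrho$. It also requires that the verifier accept whenever $z_\circ=z_*=1$. Additional variables put these conditions in conjunctive normal form.

The list requires three kinds of uniformity:

- each bit of $\varrho$, given all other bits of $(\varrho,q,a)$;
- each bit of $q_i$, given all other bits of $(\varrho,q,a)$ outside $a_i$;
- $z_*$, given $z_\circ$.

The first two say that $\varrho$ is uniform and independent of $(q,a)$, that $q$ is uniform, and that the law of $a$ given $q$ is no-signaling. The queries then match $\varrho$ with probability $\beta=2^{-|q|}\ge2^{-n}$, where $|q|$ is the number of query bits. Conditioning on a match gives a run of the proof system.

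For a yes-instance, use the honest provers. Given $z_\circ=1$, acceptance has probability at least $1/2$, so $z_*$ can be a uniform bit that equals one only upon acceptance. Given $z_\circ=0$, let it be an independent uniform bit.

For a no-instance, suppose first that the uniformity requirements hold exactly, and that the primary bits violate the stated conditions with probability $v$. Then
$$
(\beta-v)/2\le\Pr[z_\circ=z_*=1]\le\beta/3+v,
$$
so $v\ge2^{-n}/9$.

Now suppose a distribution of the excluded kind exists, and let $p$ be its marginal on the primary bits. Exact uniformity is equivalent to the vanishing of the Fourier coefficients in the statement. Deleting these coefficients changes each value of $p$ by at most $\epsilon$ and preserves its total mass. Add $\epsilon$ to each value and normalize. The result is a distribution $p'\le p+2\epsilon$ that meets the uniformity requirements exactly. Its violation probability is at most $\epsilon+2^{n+1}\epsilon<2^{-n}/9$, a contradiction. $\blacksquare$
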